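# Rate-optimal adaptive kernel estimation of the baseline function in the Cox model with high-dimensional covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of the baseline function in a Cox model with $n$ individuals and $p$ covariates, of which at most $s$ are active. The oracle inequality of Guilloux, Lemler and Taupin for the plug-in kernel estimator has an unspecified leading constant and a remainder of order at least $s^2\log(np)/n$. We correct the plug-in step with weights that balance the covariates within each risk set, and we select the bandwidth from the data alone. The resulting estimator satisfies a non-asymptotic oracle inequality with leading constant $1+\varepsilon$. Its remainder is never of larger order than the known one. For centered covariates and at-risk probabilities bounded away from zero, it is at most of order $(s\log(np)/n)^2+\log(n)/n$. In that case we prove that the minimax rate over a Hölder ball of smoothness $\gamma$ is
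$$n^{-2\gamma/(2\gamma+1)}+\min\Big\{\Big(\frac{s\log p}{n}\Big)^2,\ \frac{\log p}{n},\ 1\Big\},$$
and that our estimator attains it without knowing $s$ or $\gamma$.

*Keywords:* Cox model; Baseline hazard; High-dimensional covariates; Counting processes; Kernel estimation; Balancing weights; Oracle inequalities; Minimax rates.

## 1 Introduction

In the proportional hazards model of Cox (1972), an individual with covariates $Z\in\mathbb R^p$ experiences events at the rate
$$\alpha_0(t)\exp(\beta_0^TZ).$$
Relative risks depend on $\beta_0$ alone, whereas absolute risks also involve the baseline function $\alpha_0$. For large $p$, the estimation of $\beta_0$ is well understood. If it has $s$ nonzero coordinates, the Lasso has an $\ell_1$-error of order $s\sqrt{\log p/n}$ under a compatibility condition (Huang et al., 2013).

The function $\alpha_0$ is classically estimated by smoothing the Breslow estimator (Ramlau-Hansen, 1983). Guilloux, Lemler and Taupin (2016a) plugged the Lasso into this estimator and chose the bandwidth by the method of Goldenshluger and Lepski (2011). Their main theorem bounds the integrated squared risk by
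$$C\min_h\big\{\|K_h*\alpha_0-\alpha_0\|^2+V(h)\big\}+C'(s)\frac{\log^a(n)\log(pn^k)}{n},\tag{1}$$
with $a\ge0$ and $k\ge 12$. The term $V(h)$ is an upper bound on the variance. It contains unknown constants and enters the selection rule. The last term comes from the squared $\ell_1$-error of the Lasso, so that $C'(s)$ grows like $s^2$. The same error governs the model selection estimator of Guilloux, Lemler and Taupin (2016b).

Other work on the baseline in high dimension is asymptotic and concerns the cumulative hazard. Fang, Ning and Liu (2017) build pointwise confidence intervals by decorrelation. Their approach needs sparse decorrelating directions and at least $s\log p=o(\sqrt n)$. Fujimori (2017) proves asymptotic normality after variable selection, for fixed $s$ and coefficients bounded away from zero. As far as we know, (1) has not been improved, and no lower bound has quantified the effect of $p$ on the estimation of $\alpha_0$.

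Our objective is to determine this effect. We construct an estimator whose risk is at most $1+\varepsilon$ times that of the best kernel estimator computed with $\beta_0$ and the mean at-risk function known, plus a remainder of order at most
$$\min\Big\{\frac{s^2\log(np)}n,\ \rho^2\Big(\frac{s^2\log^2(np)}{n^2}+\frac{\log n}{n}\Big)\Big\}.$$
Here $\rho\in[1,\infty]$ measures how far the reference value $z=0$ lies from the population at risk. We impose no structure on the inverse information matrix. We then prove lower bounds, which give the exact minimax rate for centered covariates. We also show that a correction of the Lasso plug-in is needed to reach this rate.

Several ingredients come from elsewhere. One-step correction of the Lasso is due to Zhang and Zhang (2014), van de Geer et al. (2014) and Javanmard and Montanari (2014). Our weights adapt the residual balancing of Athey, Imbens and Wager (2018); see Pham et al. (2023) for balancing in causal survival analysis. Here the weights are penalized in supremum norm and recomputed in each risk set, which makes them predictable. Cross-fitting is described in Chernozhukov et al. (2018). Our selection rule is a form of least-squares cross-validation (see Grégoire, 1993). We analyze it through $U$-statistics, as Lerasle, Magalhães and Reynaud-Bouret (2016) and Lacour, Massart and Rivoirard (2017) did to obtain the constant $1+\varepsilon$ for densities. The lower bound combines a frailty effect with the mixture over supports of Ingster, Tsybakov and Verzelen (2010) and the hidden correlations of Cai and Guo (2017). The trade-off between plug-in and debiased estimators in linear regression is studied by Xie and Huang (2026).

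Section 2 sets the framework and Section 3 describes the estimator. The oracle inequality and the lower bound are stated in Section 4 and applied in Section 5. Proofs are in Section 6, and three technical lemmas are in the Appendix.

## 2 Notations and preliminaries

### 2.1 Framework with counting processes

We observe on $[0,\tau]$ independent copies $X_i=(Z_i,Y_i,N_i)$, $i=1,\dots,n$, of a triple $(Z,Y,N)$. Here $N$ is a counting process, possibly unbounded, and $Y$ is a predictable process with values in $\{0,1\}$.

**Assumption 2.1.** With respect to the history of individual $i$, the process $N_i$ has compensator $\Lambda_i(t)=\int_0^t\alpha_0(u)e^{\beta_0^TZ_i}Y_i(u)\,du$.

We put $M_i=N_i-\Lambda_i$. By independence, $M_i$ remains a martingale when the data of other individuals are added to the filtration, and almost surely no two of the $N_i$ jump together.

### 2.2 Notations

Time integrals are over $[0,\tau]$, and $\|\cdot\|$ is the norm of $\mathbb L^2([0,\tau])$. The $\ell_q$-norm of the entries of an array is $|\cdot|_q$. We set
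$$S(t,\beta)=\mathbb E[Y(t)e^{\beta^TZ}],\qquad S=S(\cdot,\beta_0),\qquad g=1/S,$$
$$\lambda=\sqrt{\log(np)/n},\qquad e_n=\sqrt{\log (n)/n}.$$
The centered random measure $\nu_i$ is given by $\nu_i(f)=\int f\,dN_i-\int f\alpha_0S$. For a set $I$ of individuals, $\bar Y_I$, $\bar N_I$, $\nu_I$ and $S_I(t,\beta)$ are the averages over $I$ of $Y_i$, $N_i$, $\nu_i$ and $Y_i(t)e^{\beta^TZ_i}$. For $b\in\mathbb R^p$, let
$$Q(t,b)=\min_{a\in\mathbb R}\mathbb E[Y(t)(b^TZ-a)^2],\qquad \mathcal Q(b)=\int Q(u,b)\alpha_0(u)\,du,$$
and let $Q_I(t,b)$ be the empirical version of $Q(t,b)$ on $I$.

We take $n=4m$, discarding at most three individuals if necessary. The sample is split into four blocks $I_1,\dots,I_4$ of size $m$, and we put $E_1=I_1\cup I_2$ and $E_2=I_3\cup I_4$.

## 3 Estimation procedure

Let $(I,I')$ be a pair of distinct blocks. The first provides a Lasso estimator, and the second corrects its effect on the estimation of $g$.

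### 3.1 Preliminary estimation of $\beta_0$

**Assumption 3.1.**

(i) $|Z|_\infty\le B$ and $|\beta_0|_1\le R$.

(ii) $S(t)\ge c_S>0$ for all $t\in[0,\tau]$.

(iii) $\|\alpha_0\|_\infty<\infty$ and $A_0:=\int\alpha_0>0$.

This is the setting of Guilloux, Lemler and Taupin (2016a), with the case $\alpha_0=0$ excluded. The letters $c,C$ denote positive constants that may change from line to line. They depend only on $\tau,B,R,c_S$, an upper bound on $\|\alpha_0\|_\infty$, a lower bound on $A_0$, and the constant $\kappa$ of Assumption 3.3 below. The same holds for the constants in $O(\cdot)$.

Put $\psi(y,x)=\sqrt{(1+y)(2x+\log(1+y))/m}$ and $\Gamma=2B\,\psi(\bar N_I(\tau),\log(np))$. Define
$$\hat\beta\in\operatorname*{arg\,min}_{|\beta|_1\le R}\{-l_I(\beta)+\Gamma|\beta|_1\},\qquad l_I(\beta)=\frac1{|I|}\sum_{i\in I}\int\big(\beta^TZ_i-\log S_I(u,\beta)\big)dN_i(u).\tag{2}$$

The information matrix $H$ is given by
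$$b^THb=\int\min_a\mathbb E[Y(u)e^{\beta_0^TZ}(b^TZ-a)^2]\,\alpha_0(u)\,du.$$
Let $J_0$ be the support of $\beta_0$, let $s\ge\max(1,|J_0|)$, and let $\phi\in[0,1]$ satisfy
$$\phi^2|b_{J_0}|_1^2\le s\,b^THb\quad\text{whenever }|b_{J_0^c}|_1\le3|b_{J_0}|_1.\tag{3}$$
We allow $\phi=0$, so (3) is no restriction. Set
$$\delta=\min\{1,\ s\lambda/\phi^2\},\qquad \Delta=\beta_0-\hat\beta.$$
We need the following variant of the bound of Huang et al. (2013).

**Proposition 3.2.** *Under Assumptions 2.1 and 3.1, with probability at least $1-C/n$, we have $|\Delta|_1\le C\delta$ and $\mathcal Q(\Delta)\le C\lambda\delta$.*

### 3.2 Estimation of $\alpha_0$

#### 3.2.1 Correction of the plug-in step

Let $\hat\mu(t)=\nabla_\beta\log S_I(t,\hat\beta)$, with $\hat\mu(t)=0$ if $\bar Y_I(t)=0$. To first order, $S_I(t,\beta_0)$ equals $S_I(t,\hat\beta)e^{\theta(t)}$, where $\theta(t)=\hat\mu(t)^T\Delta$. We estimate $\theta(t)$ on $I'$.

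For $t,u\in[0,\tau]$, let $v(t,u)\in\mathbb R^{I'}$ minimize
$$\lambda|v|_\infty+\Big|\frac1m\sum_{i\in I'}v_iY_i(u)Z_i-\bar Y_{I'}(u)\hat\mu(t)\Big|_\infty\quad\text{subject to}\quad\sum_{i\in I'}v_iY_i(u)=0.\tag{4}$$
We take the minimizer of least Euclidean norm. It is a Borel function of $\hat\mu(t)$ and $(Z_i,Y_i(u))_{i\in I'}$. Given block $I$, the process $u\mapsto v(t,u)$ is therefore predictable. Put
$$\Theta(t)=\frac1m\sum_{i\in I'}e^{-\hat\beta^TZ_i}\int v_i(t,u)\,dN_i(u),\qquad D=\frac1m\sum_{i\in I'}e^{-\hat\beta^TZ_i}N_i(\tau),$$
$$\Upsilon(t)=e^{2BR}\int\big(|v(t,u)|_\infty+2BR\big)^2d\bar N_{I'}(u),\qquad\varsigma(t)=\psi(\Upsilon(t),\log n).$$
Let $\hat\theta(t)$ be the projection onto $[-2BR,2BR]$ of
$$\operatorname{sign}(\Theta(t))\,\big(|\Theta(t)|-\varsigma(t)\big)_+/D,$$
with $\hat\theta=0$ if $D=0$. We estimate $g$ by
$$\hat g(t)=\frac{e^{-\hat\theta(t)}}{S_I(t,\hat\beta)}\,\mathbf 1_{\{\bar Y_I(t)>0\}}.$$
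We write $\hat g_1$ for this estimator when $(I,I')=(I_3,I_4)$, and $\hat g_2$ when $(I,I')=(I_1,I_2)$. Thus $\hat g_k$ is independent of the data in $E_k$.

#### 3.2.2 Kernel assumptions and collection of estimators

We use kernels $K_h(t,u)$ on $[0,\tau]^2$, so as to allow boundary corrections. The same symbol denotes the associated integral operator.

**Assumption 3.3.** The grid $\mathcal H_n\subset[1/n,1]$ has at most $n$ elements. There is $\kappa>0$ such that, for all $h\in\mathcal H_n$:

(i) $|K_h|\le\kappa/h$, $\ \sup_u\int|K_h(t,u)|dt\le\kappa$ and $\sup_t\int|K_h(t,u)|du\le\kappa$;

(ii) $\int K_h(t,u)^2dt\ge1/(\kappa h)$ whenever $\kappa h\le u\le\tau-\kappa h$.

For $\kappa$ large enough, this holds for $K_h(t,u)=h^{-1}K((t-u)/h)$ with $K$ bounded, integrable and of integral one. All kernels and grids allowed in (1) are thus covered. Our estimators are
$$\hat\alpha_h(t)=\frac1n\sum_{k=1}^2\sum_{i\in E_k}\int K_h(t,u)\,\hat g_k(u)\,dN_i(u),\qquad h\in\mathcal H_n.$$

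#### 3.2.3 Adaptive selection of the bandwidth

Let $F_h(u,u')=\int K_h(t,u)K_h(t,u')dt$ and $G_h(u,u')=F_h(u,u')-K_h(u,u')-K_h(u',u)$. Define
$$A(h)=\frac1{2m(2m-1)}\sum_{\substack{i,j\in E_1\\ i\ne j}}\iint G_h(u,u')\hat g_1(u)\hat g_1(u')\,dN_i(u)\,dN_j(u'),$$
$$\hat V(h)=\frac1n\int F_h(u,u)\hat g_1(u)^2\,d\bar N_{E_1}(u),\qquad \hat h\in\operatorname*{arg\,min}_{h\in\mathcal H_n}\{A(h)+\hat V(h)\}.$$
The term $A(h)$ estimates the squared bias up to a quantity free of $h$, and $\hat V(h)$ estimates the variance. The final estimator is $\hat\alpha_{\hat h}$.

The only model constants that the procedure uses are $B$ and $R$. The convex problem (4) has to be solved only at pairs of observed event times.

## 4 Non-asymptotic bounds for the kernel estimator

Our benchmark is the exact risk of the pseudo-estimator that uses the true $g$:
$$\bar\alpha_h(t)=\frac1n\sum_{i=1}^n\int K_h(t,u)g(u)\,dN_i(u),\qquad\mathcal R(h)=\mathbb E\|\bar\alpha_h-\alpha_0\|^2.$$
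Let $y_0\in[0,1]$ be the largest number such that, for every $t$, $\mathbb E[Y(t)\mid Z]\ge y_0$ almost surely. Define
$$\rho_0=\Big(\inf_{b\in\mathbb R^p}\mathbb E|1+b^TZ|\Big)^{-1},\qquad\rho=\rho_0/y_0\in[1,\infty].$$
If $\mathbb EZ=0$, Jensen's inequality gives $\rho_0=1$, whatever the dependence between the covariates. Otherwise a small negative multiple $b$ of $\mathbb EZ$ shows that $\rho_0>1$. Under conditionally independent right censoring, $y_0$ is bounded below as soon as the conditional probability of remaining uncensored until $\tau$ is.

**Theorem 4.1.** *Under Assumptions 2.1, 3.1 and 3.3, for every $\varepsilon\in(0,1]$,*
$$\mathbb E\|\hat\alpha_{\hat h}-\alpha_0\|^2\le(1+\varepsilon)\min_{h\in\mathcal H_n}\mathcal R(h)+\frac{C}{\varepsilon^3}\,r_n,$$
*where*
$$r_n=\min\Big\{\delta^2,\ \rho^2\Big(\lambda^2\delta^2+\frac{\log n}n\Big)\Big\}.$$

Lemma 6.1 gives $\mathcal R(h)\le\|K_h\alpha_0-\alpha_0\|^2+C/(nh)$, and we always have $r_n\le s^2\lambda^2/\phi^4$. So $\hat\alpha_{\hat h}$ satisfies a bound of the form (1), without the factor $\log^a n$, even when $\rho=\infty$. When $\rho$ is bounded, $r_n$ is at most of order
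$$\min\Big\{\frac{s^2\log^2(np)}{\phi^4n^2},\ \frac{\log(np)}n\Big\}+\frac{\log n}n.$$
The second entry of this minimum needs neither sparsity nor compatibility. Since the estimator does not depend on $\varepsilon$, its risk is at most $(1+o(1))\min_h\mathcal R(h)$ whenever $r_n=o(\min_h\mathcal R(h))$.

We turn to lower bounds. Take $\tau=B=R=1$ and $\gamma>0$. Fix a small enough numerical constant $c_0>0$ and a large enough radius $L=L(\gamma)$. For $2\le s\le p$ and $\varrho\in[1,\infty]$, let $\mathcal P(s,\varrho)$ be the set of laws satisfying Assumptions 2.1 and 3.1 such that:

- $\alpha_0$ has $\gamma$-Hölder norm, including the supremum norm, at most $L$;
- $|J_0|\le s$, and (3) holds with $\phi=c_0$;
- $\min(c_S,A_0,y_0)\ge c_0$ and $\rho_0\le\varrho$.

Write $\mathcal M(s,\varrho)=\inf_{\tilde\alpha}\sup_{\mathcal P(s,\varrho)}\mathbb E\|\tilde\alpha-\alpha_0\|^2$, where the infimum is over all estimators, and put $\bar\delta=\min(1,s\lambda)$.

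**Theorem 4.2.** *Let $\varkappa>0$ and $p\ge n^\varkappa\min(s^2,n)$. If $\varrho^2\le s$ or $\varrho=\infty$, then*
$$\mathcal M(s,\varrho)\ge c(\gamma,\varkappa)\Big[n^{-2\gamma/(2\gamma+1)}+\min\Big\{\bar\delta^2,\ \varrho^2\Big(\lambda^2\bar\delta^2+\frac1n\Big)\Big\}\Big].$$

In these cases the dependence of $r_n$ on $n,p,s$ and $\rho$ is optimal, apart from the logarithm in the term $\rho^2\log(n)/n$. The case $\varrho=\infty$ shows that a quantity such as $\rho$ must enter any improvement of the order $s^2\lambda^2$. We do not determine the optimal dependence on $\varrho$ when $\sqrt s<\varrho<\infty$.

## 5 Applications

### 5.1 The minimax rate for centered covariates

The class $\mathcal P(s,1)$ corresponds to $\mathbb EZ=0$. Take $\mathcal H_n=\{1,1/2,\dots,1/n\}$. Let $K_h$ be the kernel of the orthogonal projection onto piecewise polynomials of a fixed degree $d_0$, on the regular partition of $[0,1]$ with mesh $h$. In the Legendre basis one sees that $|K_h|\le(d_0+1)^2/h$, that $K_h(t,u)=0$ for $|t-u|>h$, and that $F_h(u,u)=K_h(u,u)\ge1/h$. Hence Assumption 3.3 holds.

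**Corollary 5.1.** *For all $2\le s\le p$, with constants independent of $n,p,s$,*
$$\mathcal M(s,1)\asymp n^{-2\gamma/(2\gamma+1)}+\min\Big\{\Big(\frac{s\log p}n\Big)^2,\ \frac{\log p}n,\ 1\Big\}.$$
*The estimator $\hat\alpha_{\hat h}$ attains this rate for every $s$ and every $\gamma\le d_0+1$.*

For instance, let $\gamma=2$. For bounded $s$, the dimension-free rate $n^{-4/5}$ is attainable if and only if $\log p=O(n^{3/5})$, whereas (1) requires $\log p=O(n^{1/5})$. For $p$ polynomial in $n$, this rate is attained for every $s$, whereas (1) requires $s=o(n^{1/10})$.

### 5.2 Comparison with the plug-in estimator

The gain cannot be obtained by a finer analysis of the Lasso plug-in.

**Proposition 5.2.** *Let $\tau=B=R=1$, $Y\equiv1$, $\alpha_0\equiv1$ and $\beta_0=(1/2,0,\dots,0)^T$, and let $Z$ have independent Rademacher coordinates. There is a numerical constant $C_1$ with the following property. Suppose that $\lambda\le1/C_1$, and let $\hat\beta$ solve (2) on the whole sample with a penalty level $\Gamma\ge C_1\lambda$. Then, with probability at least $1-C/n$, the Breslow estimator based on $\hat\beta$ has total mass at least $1+\lambda$.*

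The kernels of Section 5.1 preserve total mass. With these or any other mass-preserving kernels, the plug-in estimator thus has squared error at least $\log(np)/n$ on this event, at every bandwidth. In the same model, $r_n\le C(\lambda^4+\log(n)/n)$.

## 6 Proofs

We first treat a fixed bandwidth. Theorem 4.1 is then deduced from a concentration lemma and from a bound on the error of $\hat g$, which are proved next. The remaining statements are proved at the end of the section.

### 6.1 Intermediate lemmas: bounds for a fixed bandwidth

By Assumption 3.3 and Schur's test, $K_h$ and $K_h^*$ have norm at most $\kappa$ on $\mathbb L^2$ and on bounded functions. Both $G=F_h$ and $G=G_h$ are symmetric and satisfy
$$|G|\le C/h,\qquad\sup_u\int|G(u,u')|\,du'\le C.\tag{5}$$
Put $b_h=K_h\alpha_0-\alpha_0$, $\ V_h=n^{-1}\int F_h(u,u)g(u)\alpha_0(u)du$ and $\sigma_h=\mathcal R(h)^{1/2}$.

**Lemma 6.1.** *We have $\sigma_h^2=\|b_h\|^2+V_h+O(1/n)$ and $(nh)^{-1/2}\le C(\sigma_h+e_n)$.*

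*Proof.* Since $\mathbb E\bar\alpha_h=K_h\alpha_0$,
$$n(\sigma_h^2-\|b_h\|^2)=\mathbb E\iint F_h(u,u')g(u)g(u')\,dN(u)\,dN(u')-\|K_h\alpha_0\|^2.$$
The diagonal $u=u'$ contributes $nV_h$, and the last term is bounded. The intensity of $N$ is bounded, so compensating twice bounds the off-diagonal part by $C\iint|F_h|\le C$. This proves the first claim. Assumption 3.3(ii) gives $nV_h\ge e^{-BR}(A_0-2\kappa h\|\alpha_0\|_\infty)/(\kappa h)$, and the second follows. ∎

**Lemma 6.2.** *Let $E$ be a set of at least $n/2$ individuals, let $h\in\mathcal H_n$, and put $d_h=e_n(e_n+(nh)^{-1/2})$.*

*(i) If $G$ is deterministic, symmetric and satisfies (5), then with probability at least $1-Cn^{-9}$,*
$$\frac1{n^{2}}\Big|\sum_{i,j\in E,\ i\ne j}\iint G\,d\nu_i\,d\nu_j\Big|\le Cd_h.$$

*(ii) Let $w$ be deterministic with $\|w\|_\infty\le C$, and put $\zeta(t)=\nu_E(K_h(t,\cdot)w)$. Then $\mathbb E\|\zeta\|^2\le C\|w\|^2$, and $\|\zeta\|^2\le\mathbb E\|\zeta\|^2+Cd_h$ with probability at least $1-Cn^{-9}$.*

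### 6.2 Proof of the oracle inequality in Theorem 4.1

Let $y_1=c_Se^{-BR}/2$. Then $\mathbb EY(t)\ge2y_1$, and Hoeffding's inequality gives $\mathbb P(\bar Y_I(t)<y_1)\le e^{-cn}$. Put $\tilde g=\hat g\,\mathbf 1_{\{\bar Y_I\ge y_1\}}$, so that $0\le\tilde g\le C$, and define $\tilde g_1,\tilde g_2$ accordingly.

**Proposition 6.3.** *For every $t\in[0,\tau]$, $\ \mathbb E(\tilde g(t)-g(t))^2\le Cr_n$.*

Set $\eta=e_n+\|\tilde g_1-g\|+\|\tilde g_2-g\|$. Since $\delta\ge\min(1,\lambda)\ge e_n$, we have $r_n\ge e_n^2\ge1/n$. Hence $\mathbb E\eta^2\le Cr_n$. By Lemma 6.1, $d_h\le C\eta(\eta+\sigma_h)$.

The expected number of events in $E_k$ at which $\hat g_k\ne\tilde g_k$ is at most $Cne^{-cn}$. Outside an event of that probability, we may replace $\hat g_k$ by $\tilde g_k$ in $\hat\alpha_h$, $A(h)$ and $\hat V(h)$.

Below we apply Lemma 6.2, and Lemma A.1 with $x=9\log n$, a bounded number of times for each $h$. For sums over $E_k$ we do so conditionally on the other half of the sample. All the resulting bounds hold for all $h$ on an event $\Omega$ with $\mathbb P(\Omega^c)\le Cn^{-8}$.

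• *Study of the criterion.* Let $\alpha_1=\tilde g_1S\alpha_0$, so that $\|\alpha_1-\alpha_0\|\le C\eta$. Let
$$f_h=(K_h-\mathrm{Id})^*(K_h-\mathrm{Id})\alpha_1=G_h\alpha_1+\alpha_1.$$
Insert $\tilde g_1dN_i=\alpha_1du+\tilde g_1d\nu_i$ in $A(h)$, and apply Lemma 6.2(i) to $\tilde g_1(u)G_h(u,u')\tilde g_1(u')$. This gives
$$A(h)=\Xi+\|K_h\alpha_1-\alpha_1\|^2+2\nu_{E_1}(\tilde g_1f_h)+O(d_h),$$
where $\Xi=-\|\alpha_1\|^2-2\nu_{E_1}(\tilde g_1\alpha_1)$ does not depend on $h$.

We have $\|K_h\alpha_1-\alpha_1\|=\|b_h\|+O(\eta)$, $\ \|f_h\|\le C(\eta+\sigma_h)$ and $\|f_h\|_\infty\le C$. So Lemma A.1 bounds the linear term by $C\eta(\eta+\sigma_h)$. The same lemma gives $\hat V(h)=V_h+O(\eta/(nh))$. Since $nh\ge1$, Lemma 6.1 yields
$$A(h)+\hat V(h)=\Xi+\sigma_h^2+O\big(\eta(\eta+\sigma_h)\big).$$
Let $\sigma_*=\min_h\sigma_h$. The definition of $\hat h$ implies $\sigma_{\hat h}^2\le\sigma_*^2+C\eta(\eta+\sigma_{\hat h})$, and therefore
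$$\sigma_{\hat h}\le\sigma_*+C\eta.\tag{6}$$

• *Study of $\bar\alpha_h-\alpha_0$.* Apply Lemma 6.2(ii) to the whole sample $E$, with $w=g$. Then $\sigma_h^2=\|b_h\|^2+\mathbb E\|\zeta\|^2$. With Lemma A.1 for the cross term, we get
$$\|\bar\alpha_h-\alpha_0\|^2=\|b_h\|^2+2\nu_E(gK_h^*b_h)+\|\zeta\|^2\le\sigma_h^2+C\eta(\eta+\sigma_h).\tag{7}$$

• *Study of $\hat\alpha_h-\bar\alpha_h$.* With $w_k=\tilde g_k-g$,
$$(\hat\alpha_h-\bar\alpha_h)(t)=\frac12\sum_{k=1}^2\big[K_h(w_k\alpha_0S)(t)+\nu_{E_k}(K_h(t,\cdot)w_k)\big].$$
Lemma 6.2(ii) gives
$$\|\hat\alpha_h-\bar\alpha_h\|^2\le C\eta(\eta+\sigma_h).\tag{8}$$

• *Conclusion.* Combine (6)–(8) with $(x+y)^2\le(1+\varepsilon/2)x^2+(1+2/\varepsilon)y^2$. On $\Omega$,
$$\|\hat\alpha_{\hat h}-\alpha_0\|^2\le(1+\varepsilon/2)\sigma_*^2+C\varepsilon^{-1}\eta(\eta+\sigma_*)\le(1+\varepsilon)\sigma_*^2+C\varepsilon^{-3}\eta^2.$$
We always have $\hat g_k\le Cn$ and $\|K_h(\cdot,u)\|\le\kappa\sqrt n$, so $\mathbb E\|\hat\alpha_{\hat h}-\alpha_0\|^4\le Cn^6$. By the Cauchy–Schwarz inequality, $\Omega^c$ contributes at most $C/n$ to the risk. ∎

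### 6.3 Proof of Proposition 6.3

Let $\omega_I(t)$ be the uniform deviation defined in Lemma A.2. The minima defining $Q$ and $Q_I$ may be restricted to $|a|\le B|b|_1$. Hence
$$|Q_I(t,b)-Q(t,b)|\le C|b|_1^2\,\omega_I(t).\tag{9}$$
The Hessian of $\log S_I(t,\cdot)$ is a weighted covariance matrix over the risk set. So, for $|\beta|_1\le R$ and $\bar Y_I(t)>0$,
$$e^{-2BR}\frac{Q_I(t,b)}{\bar Y_I(t)}\le b^T\nabla^2\log S_I(t,\beta)\,b\le e^{2BR}\frac{Q_I(t,b)}{\bar Y_I(t)}.\tag{10}$$

If $\lambda>1$, then $r_n=1$ and the proposition is trivial. Assume $\lambda\le1$ and put $\varphi=\min(1,\rho\lambda)\ge\lambda$. Note that
$$\varphi^2\delta^2+\min(\delta^2,\rho^2e_n^2)+1/n\le3r_n.\tag{11}$$

Fix $t$. Since $\tilde g$ and $g$ are bounded, events of probability $O(1/n)$ may be ignored. We condition on block $I$. We may assume that the conclusions of Proposition 3.2 hold, that $\omega_I(t)\le C\lambda$, and that $\bar Y_I(t)\ge y_1$. Write $\mathbb E'$ for the conditional expectation and $\theta=\theta(t)$. Then $|\theta|\le\min(2BR,C\delta)$.

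• *Size of the weights.* Let $\Phi(u)$ be the minimal value in (4), so that $|v(t,u)|_\infty\le\Phi(u)/\lambda$. We claim that
$$\mathbb E'\Phi(u)^4\le C\varphi^4\quad\text{for all }u.\tag{12}$$
The choice $v=0$ gives $\Phi(u)\le B$. It remains to prove the bound $C(\rho\lambda)^4$ when $\rho<\infty$.

The linear form $a+b^TZ\mapsto a$ is then well defined, with norm $\rho_0$, on a subspace of the $\mathbb L^1$ space of the law of $Z$. By the Hahn–Banach theorem there is a function $\chi$ such that
$$|\chi|\le\rho_0,\qquad\mathbb E\chi(Z)=1,\qquad\mathbb E[\chi(Z)Z]=0.$$
Let $\pi_u(z)=\mathbb E[Y(u)\mid Z=z]$ and $\mu=\nabla_\beta\log S(t,\hat\beta)$. For $i\in I'$, put
$$w_i=\frac1{\pi_u(Z_i)}\Big(\frac{\pi_t(Z_i)e^{\hat\beta^TZ_i}}{S(t,\hat\beta)}-\chi(Z_i)\Big).$$
Then $|w_i|\le C\rho$, $\ \mathbb E'[w_iY_i(u)]=0$ and $\mathbb E'[w_iY_i(u)Z_i]=\mu$.

Let $\bar w=m^{-1}\sum_{I'}w_iY_i(u)$. The vector $v_i=\bar Y_{I'}(u)w_i-\bar w$ satisfies the constraint in (4). Therefore
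$$\Phi(u)\le C\rho\lambda+\Big|\frac1m\sum_{i\in I'}w_iY_i(u)Z_i-\mu\Big|_\infty+B|\bar w|+|\mu-\hat\mu(t)|_\infty.$$
The last term is at most $C\omega_I(t)\le C\lambda$. By Hoeffding's inequality and a union bound, the two middle terms have $\mathbb L^4$-norm at most $C\rho\lambda$. This proves (12).

• *Bias of the correction.* Apply Lemma A.3 on $I'$ to
$$x_i(u)=(v_i(t,u)-\theta)e^{-\hat\beta^TZ_i},\qquad q(u)=e^{BR}(|v(t,u)|_\infty+2BR).$$
With the notation of that lemma,
$$\Theta(t)-\theta D=W+\mathcal B,\qquad\mathcal B=\int\bar x(u)\,d\bar N_{I'}(u),$$
and $|W|\le\varsigma(t)$ with probability at least $1-1/n$. We show that
$$\mathbb E'\mathcal B^2\le C\varphi^2\delta^2.\tag{13}$$

By the definition of $\bar x$,
$$\bar x(u)S_{I'}(u,\beta_0)=\frac1m\sum_{i\in I'}Y_i(u)(v_i-\theta)e^{\Delta^TZ_i}.\tag{14}$$
Let $a$ be the mean of $\Delta^TZ_i$ over the risk set at time $u$, and put $z_i=\Delta^TZ_i-a$. Then $e^{\Delta^TZ_i}=e^a(1+z_i+O(z_i^2))$. Since $\sum Y_iv_i=\sum Y_iz_i=0$,
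$$\frac1m\sum_{i\in I'}Y_i(u)(v_i-\theta)(1+z_i)=\Delta^T\Big(\frac1m\sum_{i\in I'}v_iY_i(u)Z_i-\bar Y_{I'}(u)\hat\mu(t)\Big).$$
This is at most $|\Delta|_1\Phi(u)$ in absolute value. Also $m^{-1}\sum Y_iz_i^2=Q_{I'}(u,\Delta)$. Using (9), we obtain
$$|\bar x(u)|S_{I'}(u,\beta_0)\le C\delta\Phi(u)+C\Big(1+\frac{\Phi(u)}\lambda\Big)\big(Q(u,\Delta)+\delta\,\omega_{I'}(u)\big).$$
By (12) and Lemma A.2, the right-hand side has $\mathbb L^2$-norm at most $C\varphi\delta+C(\varphi/\lambda)Q(u,\Delta)$. We integrate against $\alpha_0(u)du$, using Minkowski's inequality and $\mathcal Q(\Delta)\le C\lambda\delta$. The compensator of $\mathcal B$ thus has $\mathbb L^2$-norm at most $C\varphi\delta$.

Next, (14) and $\sum Y_iv_i=0$ give $|\bar x(u)|\le C(1+\Phi(u)/\lambda)\delta$. The martingale part of $\mathcal B$ therefore has variance
$$\frac1m\,\mathbb E'\!\int\bar x(u)^2S_{I'}(u,\beta_0)\alpha_0(u)\,du\le\frac{C\varphi^2\delta^2}{n\lambda^2}\le C\varphi^2\delta^2.$$
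This proves (13).

• *Effect of the threshold.* Since $\mathbb EN(\tau)\ge c_SA_0$, Chebyshev's inequality gives $c\le\bar N_{I'}(\tau)\le C$ with probability $1-O(1/n)$. Let $\Omega'$ be the event on which this holds and $|W|\le\varsigma(t)$.

On $\Omega'$ we have $D\ge c$ and $\Upsilon(t)\le C/\lambda^2\le Cn$, so that $\varsigma(t)^2\le C(1+\Upsilon(t))e_n^2$. By compensation and (12), $\mathbb E'\Upsilon(t)\le C\varphi^2/\lambda^2\le C\rho^2$.

When $|W|\le\varsigma(t)$, the soft-thresholded value of $\theta D+W$ lies between $0$ and $\theta D$, and within $2\varsigma(t)$ of $\theta D$. Soft thresholding is 1-Lipschitz. So, on $\Omega'$,
$$|\hat\theta(t)-\theta|\le C|\mathcal B|+\min\{|\theta|,\ C\varsigma(t)\}.$$
With (11) and (13), this gives $\mathbb E'(\hat\theta(t)-\theta)^2\le Cr_n$.

• *Second-order term.* By Taylor's formula, (9) and (10),
$$|\log S_I(t,\beta_0)-\log S_I(t,\hat\beta)-\theta|\le CQ_I(t,\Delta)\le CQ(t,\Delta)+C\lambda\delta.$$
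We have $Q(t,\Delta)\le B^2|\Delta|_1^2\le C\delta$. If $\rho<\infty$, we also have
$$Q(t,\Delta)\le\operatorname{Var}(\Delta^TZ)\le Q(u,\Delta)/y_0\quad\text{for every }u.$$
Integrating against $\alpha_0(u)du$ gives $Q(t,\Delta)\le C\rho\lambda\delta$. In all cases, $Q(t,\Delta)\le C\varphi\delta$.

The quantities $\tilde g(t)$, $S_I(t,\beta_0)$ and $S(t)$ are bounded above and below by positive constants. Hence
$$|\tilde g(t)-g(t)|\le C\big(|\hat\theta(t)-\theta|+\varphi\delta+|S_I(t,\beta_0)-S(t)|\big).$$
The last term has unconditional second moment $O(1/n)$, and (11) concludes the proof. ∎

### 6.4 Proof of Lemma 6.2

We use the following inequality (Giné, Latała and Zinn, 2000; Houdré and Reynaud-Bouret, 2003, Theorem 3.4). Consider at most $n$ i.i.d. variables $X_i$ and a bounded symmetric kernel $U$ with $\mathbb EU(y,X_1)=0$ for all $y$. There is a universal constant $C$ such that, for $x>0$, with probability at least $1-Ce^{-x}$,
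$$\Big|\sum_{i\ne j}U(X_i,X_j)\Big|\le C\big(na_1x^{1/2}+na_2x+\sqrt n\,a_3x^{3/2}+a_4x^2\big).$$
Here $a_1^2=\mathbb EU(X_1,X_2)^2$, $\ a_2$ is the operator norm of $U$ on the $\mathbb L^2$ space of the law of $X_1$, $\ a_3^2=\sup_y\mathbb EU(y,X_1)^2$, and $a_4=\|U\|_\infty$.

(i) Put $\ell=24\log n$, and let $\nu_i'$ be the centered version of the measure $\mathbf 1_{\{N_i(\tau)\le\ell\}}dN_i$. By Lemma A.1, $\max_iN_i(\tau)\le\ell$ with probability at least $1-Cn^{-23}$. On this event, $\nu_i'-\nu_i$ is a deterministic measure of mass $O(n^{-12})$. Replacing $\nu_i$ by $\nu_i'$ thus changes the normalized sum by $O(1/n)$.

Let $U(X_1,X_2)=\iint G\,d\nu_1'd\nu_2'$. The measure $\nu_i'$ has total variation at most $C\ell$ and satisfies $\mathbb E\nu_i'(f)^2\le C\|f\|^2$. Moreover, (5) gives $\|G(u,\cdot)\|^2\le C/h$. It follows that
$$a_1^2\le C\iint G^2\le C/h,\qquad a_3^2\le C\ell^2/h,\qquad a_4\le C\ell^2/h.$$
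If $\mathbb E\,q(X_1)^2\le1$, the signed measure $\mathbb E[q(X_1)\nu_1']$ has a density of $\mathbb L^2$-norm at most $C$. By (5) and Schur's test, $a_2\le C$.

With $x=9\log n$, the normalized sum is at most
$$C\Big(\frac{\sqrt\ell}{n\sqrt h}+\frac\ell n+\frac{\ell^{5/2}}{n^{3/2}\sqrt h}+\frac{\ell^4}{n^2h}\Big).$$
Since $h\ge1/n$, the last two terms are at most a constant times the first. The whole is thus $O(d_h)$.

(ii) Let $\zeta_i(t)=\nu_i(K_h(t,\cdot)w)$. Lemma A.1 gives
$$\mathbb E\|\zeta\|^2=|E|^{-1}\mathbb E\|\zeta_1\|^2\le\frac Cn\int F_h(u,u)w(u)^2du\le C\|w\|^2.$$
In $\|\zeta\|^2=|E|^{-2}\sum_{i,j}\langle\zeta_i,\zeta_j\rangle$, the terms with $i\ne j$ are handled by (i), with $G(u,u')=w(u)F_h(u,u')w(u')$.

The variables $h\|\zeta_i\|^2\le C(1+N_i(\tau))^2$ have bounded second moment, and are at most $C\ell^2$ on the event above. We apply Bernstein's inequality to their truncations at that level. With the required probability, the diagonal part is at most
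$$\mathbb E\|\zeta\|^2+C\,\frac{e_n+\ell^3/n}{nh}\le\mathbb E\|\zeta\|^2+Cd_h.\qquad∎$$

### 6.5 Proof of Proposition 3.2

The claim is trivial if $\lambda>1$. Otherwise, write $Q(u,b)=b^T\Sigma(u)b$, where $|\Sigma(u)|_\infty\le B^2$. Each of the following holds with probability $1-O(1/n)$.

- $\bar N_I(\tau)\le C$, and hence $\Gamma\le C\lambda$.
- $|\nabla l_I(\beta_0)|_\infty\le\Gamma/2$. This is Lemma A.3 with $x_i=Z_{i,j}/B$ and $q=1$, together with a union bound over $j$.
- $|\int\Sigma\,d\bar N_I-\int\Sigma\,\alpha_0S|_\infty\le C\lambda$, by Lemma A.1 applied to each entry.
- $\omega_I\le C\lambda$ at all event times in $I$. Indeed, $\omega_I$ is predictable, so by Lemma A.2 the expected number of exceptions is $O(n\cdot n^{-2})$.

On the intersection of these events, (9) and (10) give, for $|\beta|_1\le R$,
$$-b^T\nabla^2l_I(\beta)b\ge c\int Q_I(u,b)\,d\bar N_I(u)\ge c\,\mathcal Q(b)-C\lambda|b|_1^2.$$
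The concavity of $l_I$ and the definition of $\hat\beta$ give
$$0\le l_I(\beta_0)-l_I(\hat\beta)-\nabla l_I(\beta_0)^T\Delta\le\frac\Gamma2\big(3|\Delta_{J_0}|_1-|\Delta_{J_0^c}|_1\big).$$
So $\Delta$ lies in the cone of (3). Taylor's formula and $|\Delta|_1\le2R$ then yield $\mathcal Q(\Delta)\le C\lambda|\Delta|_1$. Finally,
$$\phi^2|\Delta|_1^2\le16s\,\Delta^TH\Delta\le16e^{BR}s\,\mathcal Q(\Delta)\le Cs\lambda|\Delta|_1,$$
and both claims follow. ∎

### 6.6 Proof of Theorem 4.2

All models in this proof describe a survival time $T$ censored at time 1, with conditional hazard at most $e$ and baseline in $[e^{-1},e]$. Thus $c_S$, $A_0$ and $y_0$ exceed a numerical constant.

Put $\bar\lambda=\min(\lambda,1)$ and
$$a=c_1\bar\lambda,\qquad k=\min(s-1,\lfloor1/\bar\lambda\rfloor),$$
where $c_1=c_1(\varkappa)\le1/4$ is small. Then $c_1\bar\delta/2\le ka\le c_1$ and $1\le k\le\min(s,\sqrt n)$. Suppose first that $\varrho^2\le s$, and let $d=(\min(\varrho,1/\bar\lambda)-1)/2$.

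• *Construction.* Let $\xi,\xi_2,\dots,\xi_p$ be Rademacher variables. Let $U_2,\dots,U_p$ have density $f(x)=4\cos^2(2\pi x)\mathbf 1_{\{|x|\le1/4\}}$ and variance $\sigma^2$. All these variables are independent. In this subsection $Z_j$ denotes the $j$-th coordinate of $Z$, and we set $Z_1=(\xi-d)/(1+d)$.

For $J\subset\{2,\dots,p\}$ with $|J|=k$, define $P_J$ by
$$Z_j=U_j+a\xi\quad(j\in J),\qquad Z_j=U_j+a\xi_j\quad(j\ge 2,\ j\notin J),$$
and let $T$ have constant conditional hazard $e^X$, where $X=a\sum_{j\in J}U_j$. Since
$$X=a\sum_{j\in J}Z_j-ka^2(1+d)Z_1-ka^2d,$$
this is a Cox model with $k+1\le s$ active covariates and $|\beta_0|_1\le2c_1$. Its baseline is the constant $\alpha^{(1)}=e^{-ka^2d}$.

Under $P_0$, let $Z_j=U_j+a\xi_j$ for all $j\ge2$. Let $T$ be independent of $Z$, with the same marginal law as under $P_J$. This is a Cox model with $\beta_0=0$ and baseline
$$\alpha^{(0)}(t)=\mathbb E[e^{X-te^X}]\big/\mathbb E[e^{-te^X}].$$
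Since $|X|\le1$, each derivative of $\alpha^{(0)}$ is bounded by a constant depending only on its order.

• *Membership in $\mathcal P(s,\varrho)$.* Take $\chi=1+d\xi$ under $P_0$, and $\chi=1+d\xi-dX/\sigma^2$ under $P_J$. Then $\mathbb E\chi=1$, $\ \mathbb E[\chi Z]=0$, and $|\chi|\le1+2d\le\varrho$ for small $c_1$. So $1=\mathbb E[\chi(1+b^TZ)]\le\varrho\,\mathbb E|1+b^TZ|$, that is, $\rho_0\le\varrho$.

Condition (3) is trivial under $P_0$. Under $P_J$,
$$Cb^THb\ge\operatorname{Var}(b^TZ)\ge\sigma^2\sum_{j\ge2}b_j^2+\Big(\frac{b_1}{1+d}+a\sum_{j\in J}b_j\Big)^2.$$
Since $ka^2\le1$, this gives $|b_{J_0}|_1^2\le C((1+d)^2+s)\,b^THb\le Cs\,b^THb$, with numerical constants.

• *Separation.* There is a numerical $t_0\in(0,1]$ such that, for $t\le t_0$, the function $x\mapsto(e^x-1)e^{-te^x}$ has second derivative at least $1/4$ on $[-1,1]$. This function vanishes at 0, and $\mathbb EX=0$. So $\alpha^{(0)}(t)\ge1+ka^2\sigma^2/8$ for $t\le t_0$. This is the frailty effect, and it is present even for centered covariates, when $d=0$. Consequently
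$$\|\alpha^{(0)}-\alpha^{(1)}\|\ge cka^2(1+d)\ge c\,c_1^2\min(1,\varrho\lambda)\,\bar\delta.\tag{15}$$

• *Likelihood ratios.* Let $L_J=dP_J/dP_0$ for one individual. Given $J$ and $J'$, put $O=J\cap J'$ and $o=|O|$. Under $P_0$, the variables $L_J$ and $L_{J'}$ are conditionally independent given $(\xi,Z_O,N)$. This triple has the same law under $P_J$ and $P_{J'}$. Hence $\mathbb E_0[L_JL_{J'}]=\mathbb E_0[\Pi^2\Psi^2]$, where $\Pi\Psi$ is the likelihood ratio of the triple. Its first factor is
$$\Pi=\prod_{j\in O}(1+\xi r(Z_j)),\qquad r=\frac{f_+-f_-}{f_++f_-},\qquad f_\pm=f(\cdot\mp a).$$
Its second factor $\Psi$ is the conditional density of $N$ given $(\xi,Z_O)$ under $P_J$, divided by the marginal density of $N$.

We have $|r|\le1$ and $\mathbb E_0r(Z_j)=0$. Since $\sqrt f$ is Lipschitz with compact support,
$$\mathbb E_0r(Z_j)^2\le\int_{\mathbb R}\big(\sqrt{f_+}-\sqrt{f_-}\big)^2\le Ca^2.$$
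Thus $\mathbb E_0\Pi^4\le e^{Ca^2o}$.

Given $X=x$, the density of $N$ is $\exp(xN(1)-e^x(T\wedge1))$. It is bounded above and below, and Lipschitz in $x\in[-1,1]$. Averaging over the unobserved part of $X$ gives
$$|\Psi-1|\le C(|X_O|+a\sqrt o),\qquad X_O=a\sum_{j\in O}(Z_j-a\xi).$$
Moreover, $\mathbb E_0[\Psi\mid\xi,Z_O]=1$ and $\mathbb E_0X_O^4\le Ca^4o^2$. By the Cauchy–Schwarz inequality,
$$\mathbb E_0[L_JL_{J'}]=\mathbb E_0\big[\Pi^2(1+(\Psi-1)^2)\big]\le(\mathbb E_0\Pi^4)^{1/2}(1+Ca^2o)\le e^{Ca^2o}.$$

Let $\bar P$ be the uniform mixture of the $P_J^{\otimes n}$. The exponential moments of a hypergeometric law are at most those of the corresponding binomial law (Hoeffding, 1963, Theorem 4). Therefore
$$1+\chi^2(\bar P,P_0^{\otimes n})\le\mathbb E_{J,J'}\,e^{Cna^2|J\cap J'|}\le\exp\Big(\frac{k^2}{p-1}\,e^{Cna^2}\Big).$$
Since $p/k^2\ge n^\varkappa$ and $k^2\le n$, we have $na^2\le c_1^2(1+2/\varkappa)\log(p/k^2)$. For small $c_1$, the last display is at most $e^2$.

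Any two probability measures satisfy $\int\min(dP,dP')\ge1/(2+2\chi^2(P,P'))$ (Tsybakov, 2009, Lemmas 2.6 and 2.7). All the $P_J$ have the same baseline, so Le Cam's two-point argument and (15) give
$$\mathcal M(s,\varrho)\ge c\,\|\alpha^{(0)}-\alpha^{(1)}\|^2\ge c(\varkappa)\min(1,\varrho^2\lambda^2)\,\bar\delta^2.\tag{16}$$

• *The case $\varrho=\infty$.* Take $d=0$ and add $1/2$ to $Z_2,\dots,Z_p$ in all the models. The covariates remain in $[-1,1]$, and neither $H$ nor the divergence changes. The baseline under $P_J$ becomes $e^{-ka/2}$, while $\alpha^{(0)}$ is unchanged. The separation is now of order $ka$, so (16) holds again.

• *The remaining terms.* Take centered covariates and $\beta_0=0$. Let $q=\lceil n^{1/(2\gamma+1)}\rceil$, and let $\vartheta$ be a smooth nonzero function supported in $(0,1)$, with values in $[0,1]$. Consider the baselines
$$1+q^{-\gamma}\sum_{j=0}^{q-1}\iota_j\,\vartheta(qt-j),\qquad\iota\in\{0,1\}^q.$$
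Two neighbors are at squared distance $q^{-2\gamma-1}\|\vartheta\|^2$. Their Kullback divergence for $n$ individuals is at most $n$ times this quantity, hence at most 1. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) gives the lower bound $cn^{-2\gamma/(2\gamma+1)}$.

If $\varrho\lambda\ge1$, this bound and (16) prove the theorem. Otherwise $d=(\varrho-1)/2$ and $1+d\le\sqrt n$. Use the covariates of $P_0$, and compare the hazards $1$ and $e^{\xi/\sqrt n}$. The second is a Cox model with the single coefficient $(1+d)/\sqrt n$ and baseline $e^{d/\sqrt n}$. Both models belong to $\mathcal P(s,\varrho)$ by the verification above, and their $\chi^2$-divergence for $n$ individuals is bounded. This gives the lower bound $cd^2/n$. Since $n^{-2\gamma/(2\gamma+1)}\ge1/n$, the term $\varrho^2/n$ follows. ∎

### 6.7 Proofs for Section 5

*Proof of Corollary 5.1.* Taylor approximation gives $\|b_h\|\le Ch^\gamma$, so $\min_h\mathcal R(h)\le Cn^{-2\gamma/(2\gamma+1)}$ by Lemma 6.1. On $\mathcal P(s,1)$,
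$$r_n\le C\big(\min\{s^2\lambda^4,\lambda^2,1\}+e_n^2\big).$$
If $p\ge n^2$, then $\log(np)\asymp\log p$, and we apply Theorems 4.1 and 4.2 with $\varkappa=1$.

If $p<n^2$, both $r_n$ and the minimum in the corollary are $O(\log(n)/n)$. They are then dominated by $n^{-2\gamma/(2\gamma+1)}$, and the lower bound of that order in Section 6.6 used no condition on $p$. ∎

*Proof of Proposition 5.2.* Let $I$ be the whole sample. Here $S(t,\beta)=\prod_j\cosh\beta_j$. By Lemmas A.1–A.3, with probability $1-O(1/n)$, we have $\bar N_I(1)=\cosh\frac12+O(\lambda)$, $\ \omega_I=O(\lambda)$ and $|\nabla l_I(\beta_0)|_\infty=O(\lambda)$. Then, uniformly over $j$ and $|\beta|_1\le1$,
$$\partial_jl_I(\beta)=\cosh(\tfrac12)\,(\tanh\beta_{0,j}-\tanh\beta_j)+O(\lambda).$$
If $\hat\beta_j\ne0$, moving this coordinate toward zero is feasible, so $\operatorname{sign}(\hat\beta_j)\,\partial_jl_I(\hat\beta)\ge\Gamma$. For large $C_1$, this forces $\hat\beta_j=0$ for $j\ge2$, and $0\le\hat\beta_1\le(1-C_1\lambda)/2$. Hence
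$$S_I(t,\hat\beta)\le\cosh\tfrac12-cC_1\lambda+C\lambda.$$
The total mass $\bar N_I(1)/S_I(t,\hat\beta)$ is therefore at least $1+\lambda$ when $C_1$ is large enough. ∎

## Appendix: technical lemmas

Here $I$ is any set of at least $n/4$ individuals.

**Lemma A.1.** *We have $\mathbb Ee^{N(\tau)}\le C$. For bounded deterministic $f$, $\ \mathbb E(\int|f|\,dN)^2\le C\|f\|^2$, and for $x>0$, with probability at least $1-4e^{-x}$,*
$$|\nu_I(f)|\le C\big(\|f\|\sqrt{x/n}+\|f\|_\infty\,x/n\big).$$

*Proof.* The intensity is bounded by a constant, and $\exp(\int_0^t f\,dN_i-\int_0^t(e^f-1)\,d\Lambda_i)$ is a supermartingale. Hence
$$\mathbb E\exp\Big(\int f\,dM_i\Big)\le\exp\Big(C\int(e^f-1-f)\Big).$$
This gives the first claim. Applied to multiples of $f$, it also gives Bernstein's inequality for the average of the $\int f\,dM_i$. The variables $\int f\,d\Lambda_i$ are i.i.d. and bounded by $C\|f\|$, so Hoeffding's inequality controls their average. The second-moment bound follows from the same decomposition and the martingale isometry. ∎

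**Lemma A.2.** *Let*
$$\omega_I(t)=\max_{r=0,1,2}\ \sup_{|\beta|_1\le R}\big|\nabla_\beta^rS_I(t,\beta)-\nabla_\beta^rS(t,\beta)\big|_\infty.$$
*For every $t$, $\ \mathbb P(\omega_I(t)>C\lambda)\le n^{-2}$ and $\mathbb E\,\omega_I(t)^4\le C\lambda^4$.*

*Proof.* For each $k\ge0$, consider the $p^k$ products of $Y(t)$ with $k$ coordinates of $Z$. Apply Hoeffding's inequality to each of them, with failure probability $(2p)^{-k}/(2n^2)$. With probability at least $1-n^{-2}$, all their empirical means are within $CB^k\sqrt{k+1}\,\lambda$ of their expectations. Expanding the exponential gives
$$\omega_I(t)\le C\lambda\max_{r\le2}\sum_{k\ge0}\frac{R^kB^{k+r}\sqrt{k+r+1}}{k!}\le C\lambda.$$
The moment bound follows, since $\omega_I\le C$ and $n^{-2}\le\lambda^4$. ∎

The last lemma is a self-normalized relative of Lemma 3.3 in Huang et al. (2013). Its proof uses the method of mixtures of de la Peña, Klass and Lai (2004).

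**Lemma A.3.** *Let $x_i$, $i\in I$, and $q$ be bounded predictable processes with $|x_i|\le q$. Let $\bar x(u)$ be the mean of the $x_i(u)$ with weights proportional to $Y_i(u)e^{\beta_0^TZ_i}$, and zero if the risk set is empty. Put*
$$W=\frac1{|I|}\sum_{i\in I}\int(x_i-\bar x)\,dN_i,\qquad\Upsilon=\int q^2\,d\bar N_I.$$
*Then $\mathbb P(|W|>\psi(\Upsilon,x))\le e^{-x}$ for all $x>0$.*

*Proof.* For $y\in\mathbb R$, let $f_i=y(x_i-\bar x)-y^2q^2/2$ and $\mathcal E_t=\exp(\sum_i\int_0^tf_i\,dN_i)$. The drift of $\mathcal E$ is
$$\mathcal E_{u-}\,\alpha_0(u)\sum_{i\in I}Y_i(u)e^{\beta_0^TZ_i}\big(e^{f_i(u)}-1\big).$$
It is nonpositive, by Hoeffding's lemma applied to the weights defining $\bar x$. So $\mathcal E$ is a nonnegative supermartingale, and
$$\mathbb E\exp\big(|I|(yW-y^2\Upsilon/2)\big)\le1.$$
Integrating in $y$ against the law $\mathcal N(0,1/|I|)$ gives
$$\mathbb E\Big[(1+\Upsilon)^{-1/2}\exp\Big(\frac{|I|\,W^2}{2(1+\Upsilon)}\Big)\Big]\le1.$$
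Markov's inequality and $|I|\ge m$ complete the proof. ∎

## References

Athey, S., Imbens, G. W. and Wager, S. (2018). Approximate residual balancing: debiased inference of average treatment effects in high dimensions. *J. R. Stat. Soc. B* 80.

Cai, T. T. and Guo, Z. (2017). Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. *Ann. Statist.* 45.

Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W. and Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. *Econom. J.* 21.

Cox, D. R. (1972). Regression models and life-tables. *J. R. Stat. Soc. B* 34.

de la Peña, V. H., Klass, M. J. and Lai, T. L. (2004). Self-normalized processes: exponential inequalities, moment bounds and iterated logarithm laws. *Ann. Probab.* 32.

Fang, E. X., Ning, Y. and Liu, H. (2017). Testing and confidence intervals for high dimensional proportional hazards models. *J. R. Stat. Soc. B* 79. arXiv:1412.5158.

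Fujimori, K. (2017). Cox's proportional hazards model with a high-dimensional and sparse regression parameter. arXiv:1710.10416.

Giné, E., Latała, R. and Zinn, J. (2000). Exponential and moment inequalities for U-statistics. In *High Dimensional Probability II*. Birkhäuser.

Goldenshluger, A. and Lepski, O. (2011). Bandwidth selection in kernel density estimation: oracle inequalities and adaptive minimax optimality. *Ann. Statist.* 39.

Grégoire, G. (1993). Least squares cross-validation for counting process intensities. *Scand. J. Statist.* 20.

Guilloux, A., Lemler, S. and Taupin, M.-L. (2016a). Adaptive kernel estimation of the baseline function in the Cox model with high-dimensional covariates. *J. Multivariate Anal.* 148. arXiv:1507.01397.

Guilloux, A., Lemler, S. and Taupin, M.-L. (2016b). Adaptive estimation of the baseline hazard function in the Cox model by model selection, with high-dimensional covariates. *J. Statist. Plann. Inference* 171. arXiv:1503.00226.

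Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58.

Houdré, C. and Reynaud-Bouret, P. (2003). Exponential inequalities, with constants, for U-statistics of order two. In *Stochastic Inequalities and Applications*. Birkhäuser.

Huang, J., Sun, T., Ying, Z., Yu, Y. and Zhang, C.-H. (2013). Oracle inequalities for the lasso in the Cox model. *Ann. Statist.* 41.

Ingster, Y. I., Tsybakov, A. B. and Verzelen, N. (2010). Detection boundary in sparse regression. *Electron. J. Stat.* 4.

Javanmard, A. and Montanari, A. (2014). Confidence intervals and hypothesis testing for high-dimensional regression. *J. Mach. Learn. Res.* 15.

Lacour, C., Massart, P. and Rivoirard, V. (2017). Estimator selection: a new method with applications to kernel density estimation. *Sankhya A* 79. arXiv:1607.05091.

Lerasle, M., Magalhães, N. and Reynaud-Bouret, P. (2016). Optimal kernel selection for density estimation. In *High Dimensional Probability VII*. arXiv:1511.02112.

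Pham, K., Hirshberg, D. A., Huynh-Pham, P.-M., Santacatterina, M., Lim, S.-N. and Zabih, R. (2023). A stable and efficient covariate-balancing estimator for causal survival effects. arXiv:2310.02278.

Ramlau-Hansen, H. (1983). Smoothing counting process intensities by means of kernel functions. *Ann. Statist.* 11.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

van de Geer, S., Bühlmann, P., Ritov, Y. and Dezeure, R. (2014). On asymptotically optimal confidence regions and tests for high-dimensional models. *Ann. Statist.* 42.

Xie, J. and Huang, D. (2026). Linear functional testing with general loadings in sparse regression: separation rates and computational barriers. arXiv:2605.21360.

Zhang, C.-H. and Zhang, S. S. (2014). Confidence intervals for low dimensional parameters in high dimensional linear models. *J. R. Stat. Soc. B* 76.
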